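\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{mycor}{Corollary}
\newtheorem{myprop}{Proposition}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\def\pen{\mathrm{pen}}
\def\Pen{\mathrm{Pen}}
\def\tr{\mathrm{tr}}
\def\R{\mathbb{R}}

\title{Existence thresholds for estimates of Gaussian precision matrices under one-sided penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the sample covariance matrix $S$ of $p$ Gaussian variables has rank $r<p$, a penalised likelihood estimate of the precision matrix exists only if the penalty grows quickly enough. We study penalties that grow like $c\log x$ on positive off-diagonal entries and are sub-logarithmic on all other entries. For $r\geq2$, the threshold for existence with probability 1 is exactly $c=(p-r)/T$, where $T$ is a Tur\'an number, equal to $r-1$ when $p\geq 2r-2$. If also $p\leq e^r$ and the true correlation matrix has eigenvalues bounded away from $0$ and $\infty$, the threshold for existence with high probability has order $(p-r)L/(r^2\log L)$, where $L=\max\{3,\log(p/r)\}$. Both results come from a lower bound and a matching example for the number of positive entries of a non-zero positive semidefinite matrix annihilated by $S$. The same bounds show how many negative partial correlations can be allowed before the maximum likelihood estimate ceases to exist.
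\end{abstract}

Given a singular $p\times p$ sample covariance matrix $S$, we ask when the maximum in
\begin{equation}\label{eq:est}
\hat\Theta_\Pen=\argmax_{\Theta\succ0}\ \log\det\Theta-\tr(S\Theta)-\sum_{i}\pen_D(\theta_{ii})-\sum_{i<j}\pen(\theta_{ij})
\end{equation}
is attained. Let $S$ have rank $r$ and put $m_0=p-r$. For $S$ with positive diagonal, \citet[Proposition 6]{carter} proves existence when $\pen(x)$ grows like $c\log\abs{x}$ in both directions with $c>m_0$. Section 7.3 of that paper treats a non-symmetric penalty through $\min\{\pen(x),\pen(-x)\}$ and states that the non-existence results also carry over in this way. This would mean that growth in one direction alone never gives existence.

The two directions are not alike, however. If positive off-diagonal entries, that is negative partial correlations, are forbidden, then the maximum likelihood estimate (MLE) exists with probability 1 as soon as $r\geq2$ \citep{slawski,luz}. This is the totally positive model. The positive graphical lasso of \citet{lz}, which replaces the constraint by a linear penalty, shares this property and is already an exception to the statement above. These results rely on convex duality and do not cover logarithmic penalties. For a logarithmic penalty on the diagonal, \citet{cm} show that any coefficient in $(m_0/p,1)$ gives existence with probability 1.

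We determine how weak a penalty on the positive entries can be. The almost sure threshold is found exactly, and the high dimensional threshold is found up to constant factors for well conditioned models.

Section \ref{sec:summary} states the results and Section \ref{sec:bg} fixes notation. Sections \ref{sec:mle} and \ref{sec:pen} reduce existence to a counting problem, and Section \ref{sec:as} solves that problem in the worst case. Sections \ref{sec:upper} and \ref{sec:lower} give the example and the lower bound for a typical sample. Section \ref{sec:gen} comments on other penalties.

\section{Summary of results and discussion}\label{sec:summary}

Throughout, $2\leq r<p$. The functions $\pen_D$ and $\pen$ are continuous and non-negative, with finite growth rates
$$c_D=\lim_{x\to\infty}\frac{\pen_D(x)}{\log x},\qquad c_\pm=\lim_{x\to\infty}\frac{\pen(\pm x)}{\log x}.$$
The penalty is \emph{one-sided} if $c_-=0$. An example is $\pen(x)=c_+\log(1+\max\{x,0\})$, possibly added to a bounded sparsity penalty. In this section $S$ is a Gaussian sample covariance matrix and the penalty is one-sided.

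\subsection{Existence with probability 1}

Divide $p$ objects into $m_0+1$ groups as evenly as possible and let $T$ be the number of pairs that lie in a common group. Then $T\geq r-1$, with equality when $p\geq2r-2$. The estimate exists with probability 1 if
$$p\,c_D+T\,c_+>m_0,$$
and fails to exist with positive probability if $p\,c_D+T\,c_+<m_0$ (Corollary \ref{cor:as}). For $c_D=0$ and $p\geq 2r-2$, the constant $m_0$ of \citet{carter} can therefore be lowered to $m_0/(r-1)$ with no growth at all on negative entries, and for one-sided penalties it can be lowered no further.

\subsection{Existence in high dimensions}

Suppose that $p\leq e^r$ and that the true correlation matrix has eigenvalues in $[1/\Lambda,\Lambda]$. Define
$$L=\max\{3,\log(p/r)\},\qquad \psi=r^2\,\frac{\log L}{L}.$$
Our main result (Corollary \ref{cor:main}) gives constants $b_1,b_2>0$, depending only on $\Lambda$, such that with probability at least $1-7e^{-r}$,
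\begin{align*}
p\,c_D+b_1\psi\,c_+>m_0\quad&\Longrightarrow\quad\hat\Theta_\Pen\text{ exists},\\
p\,c_D+b_2\psi\,c_+<m_0\quad&\Longrightarrow\quad\hat\Theta_\Pen\text{ does not exist}.
\end{align*}
For example, fix $\Lambda$, $c_+>0$ and $c_D=0$, and let $p\to\infty$ with $r\geq\log p$. Existence with probability 1 needs a sample size proportional to $p$. Existence with probability tending to 1 sets in at a sample size of order
$$\sqrt{\frac{p\log p}{\log\log p}}.$$

\subsection{Nearly totally positive models}

Consider the MLE over all precision matrices with at most $s$ negative partial correlations, in unspecified positions. It exists with probability 1 if and only if $s<T$. When $p\geq2r-2$ this reads $r\geq s+2$, and $s=0$ is the two observation result of \citet{slawski}. Under the assumptions of the previous subsection, with probability at least $1-7e^{-r}$ it exists for all $s<b_1\psi$ and for no $s\geq b_2\psi$.

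\subsection{Discussion}

The likelihood diverges along positive semidefinite (PSD) matrices annihilated by $S$, and a one-sided penalty charges $c_+\log t$ for each positive pair when such a matrix is multiplied by $t$. The problem is therefore to find how few positive pairs there can be. Such a matrix has more than $r$ non-zero rows, and Gaussian polytopes are neighbourly of order $r/L$ \citep{dt}, which might suggest the answer $r^2/L$. The true order is larger by the factor $\log L$, and most of the work in Section \ref{sec:lower} goes into this factor. We do not determine the best constants $b_1,b_2$ or the behaviour on the line $p\,c_D+Tc_+=m_0$.

\section{Background and notation}\label{sec:bg}

Write $l(\Theta\mid S)=\log\det\Theta-\tr(S\Theta)$ and let $l_\Pen(\Theta\mid S)$ be the objective in \eqref{eq:est}. We use $\norm{\cdot}$ for the Euclidean and operator norms, $\norm{\cdot}_F$ for the Frobenius norm and $\norm{\cdot}_1$ for the sum of the absolute values of all entries. For a set $U$, $w_U$ is a subvector and $\Omega_U$ is a principal submatrix.

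Write $S=XX^\top/n$, where $X$ is $p\times r$ with rows $x_1,\dots,x_p\in\R^r$. We say that $S$ is in \emph{general position} if any $r$ of the $x_i$ are linearly independent. For a Gaussian sample of size $n$ with covariance $\Sigma\succ0$, we may take the columns of $X$ to be independent $N_p(0,\Sigma)$ vectors, with $r=n$ if the mean is known and $r=n-1$ otherwise. General position then holds with probability 1.

A \emph{stress} is a non-zero PSD matrix $\Omega=(\omega_{ij})$ with $\Omega X=0$. The name comes from the theory of tensegrities \citep{connelly}, and its relevance to the MLE is developed by \citet{bernstein}. The \emph{support} of $\Omega$ is $\{i:\omega_{ii}>0\}$. In general position the support has more than $r$ elements, since each non-zero row is a linear dependence among the $x_i$. Let $s(\Omega)$ be the number of pairs $i<j$ with $\omega_{ij}>0$, and set
$$\sigma(S)=\min\{s(\Omega):\Omega\text{ a stress}\},\qquad
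\bar\sigma(S)=\min\{s(\Omega):\Omega\text{ a stress of rank }m_0\}.$$

Rescaling the variables changes neither number. In Sections \ref{sec:upper} and \ref{sec:lower} we therefore let $\Sigma$ have unit diagonal. The Chernoff bound gives $\Pr(\chi^2_r>8r)\leq e^{-2r}$, so for $p\leq e^r$,
\begin{equation}\label{eq:norms}
\max_i\norm{x_i}^2\leq8r\quad\text{with probability at least }1-e^{-r}.
\end{equation}
We use the following standard facts \citep{blm,vershynin}. A $\kappa$-Lipschitz function of a standard Gaussian vector has variance at most $\kappa^2$, and deviates from its mean by $x$ in a given direction with probability at most $e^{-x^2/(2\kappa^2)}$. A $P\times r$ standard Gaussian matrix has expected norm at most $\sqrt P+\sqrt r$. For $\delta\leq1$, the unit sphere of $\R^r$ has a $\delta$-net of size at most $(3/\delta)^r$.

\section{Maximum likelihood estimate}\label{sec:mle}

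Say that a sequence \emph{escapes} if it eventually leaves every compact subset of the positive definite cone. The first part of the next lemma is a form of the compactness argument of \citet{carter}. The second recovers the constant $m_0/p$ of \citet{cm}.

\begin{lemma}\label{lem:escape}
Let $S$ be in general position.

(i) If $\Theta^{(t)}$ escapes and $l(\Theta^{(t)}\mid S)$ is bounded below, then $\lambda_t=\norm{\Theta^{(t)}}\to\infty$ and a subsequence of $\Theta^{(t)}/\lambda_t$ converges to a stress.

(ii) There is a constant $C_S$ with $l(\Theta\mid S)\leq C_S+\frac{m_0}{p}\sum_i\log\theta_{ii}$ for all $\Theta\succ0$.
\end{lemma}
\begin{proof}
(i) Along a subsequence with $\lambda_t$ bounded, the smallest eigenvalue would tend to $0$ and $l$ to $-\infty$. Hence $\lambda_t\to\infty$. Since $\tr(S\Theta^{(t)})\leq p\log\lambda_t+O(1)$, every limit point $\Omega$ of $\Theta^{(t)}/\lambda_t$ is PSD with norm 1 and $\tr(S\Omega)=0$. It is therefore a stress.

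(ii) For a set $I$ of $m_0$ indices, the matrix $B$ formed by the columns of $X$ and the basis vectors $e_i$, $i\in I$, is invertible. Hadamard's inequality for $B^\top\Theta B$ gives $\det\Theta\leq C_I\,\tr(S\Theta)^r\prod_{i\in I}\theta_{ii}$. Take logarithms, use that $r\log x-x$ is bounded above, and average over $I$.
\end{proof}

Let $\mathcal M_s=\{\Theta\succ0:s(\Theta)\leq s\}$, a relatively closed subset of the positive definite cone.

\begin{myprop}\label{prop:mle}
For $S$ in general position, the MLE over $\mathcal M_s$ exists if and only if $s<\sigma(S)$.
\end{myprop}
\begin{proof}
If a stress has $s(\Omega)\leq s$, then $I+t\Omega\in\mathcal M_s$ and $l(I+t\Omega\mid S)\to\infty$. Conversely, if the MLE does not exist then a maximising sequence escapes. The stress given by Lemma \ref{lem:escape}(i) has at most $s$ positive pairs.
\end{proof}

\section{One-sided penalty}\label{sec:pen}

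\begin{myprop}\label{prop:pen}
Let $S$ be in general position. If $p\,c_D+\sigma(S)\,c_+>m_0$ then $\hat\Theta_\Pen$ exists. If $c_-=0$ and $p\,c_D+\bar\sigma(S)\,c_+<m_0$ then it does not exist.
\end{myprop}
\begin{proof}
For the first claim it suffices to show that $l_\Pen$ is not bounded below on any escaping sequence. If it were, then so would be $l\geq l_\Pen$, and we could pass to the subsequence in Lemma \ref{lem:escape}(i). At least $\sigma(S)$ entries above the diagonal would be positive and of order $\lambda_t$. With $f(x)=\frac{m_0}{p}\log x-\pen_D(x)$, part (ii) gives
$$l_\Pen(\Theta^{(t)}\mid S)\leq C_S+\sum_if(\theta^{(t)}_{ii})-\sum_{i<j}\pen(\theta^{(t)}_{ij}).$$
If $p\,c_D\leq m_0$, then since $\theta_{ii}^{(t)}\leq\lambda_t$ the right side is at most $(m_0-p\,c_D-\sigma(S)c_++o(1))\log\lambda_t$. If $p\,c_D>m_0$, then $f$ is bounded above and tends to $-\infty$ at infinity, while $\max_i\theta^{(t)}_{ii}\geq\lambda_t/p$. In both cases $l_\Pen\to-\infty$, a contradiction.

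For the second claim, let $\Omega$ attain $\bar\sigma(S)$. Then
$$l_\Pen(I+t\Omega\mid S)\geq(m_0-p\,c_D-\bar\sigma(S)c_++o(1))\log t\to\infty.\qedhere$$
\end{proof}

It remains to bound $\sigma(S)$ from below and $\bar\sigma(S)$ from above.

\section{Existence with probability 1}\label{sec:as}

The theorem of \citet{turan}, applied to the complement, says that a graph on $p$ vertices with no independent set of size $m_0+2$ has at least $T$ edges.

\begin{myprop}\label{prop:turan}
Every $S$ in general position has $\sigma(S)\geq T$. For a Gaussian sample with any $\Sigma\succ0$, the event $\sigma(S)=\bar\sigma(S)=T$ has positive probability.
\end{myprop}
\begin{proof}
Let $\Omega$ be a stress with support $V$, and join $i\neq j$ when $\omega_{ij}>0$. Suppose that $U\subseteq V$ is independent with $\abs U=\abs V-r+2\geq3$. Fix $i\in U$ and choose $y\neq0$ orthogonal to the $r-1$ vectors $x_j$ with $j\in(V\setminus U)\cup\{i\}$. By general position, $z=(Xy)_U$ vanishes at $i$ and nowhere else. Also $\Omega_Uz=0$, because $\Omega Xy=0$.

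Let $\abs z$ be the vector of absolute values. The off-diagonal entries of $\Omega_U$ are non-positive, so
$$0\leq\abs z^\top\Omega_U\abs z\leq z^\top\Omega_Uz=0.$$
Thus $\Omega_U\abs z=0$, and row $i$ of this equation forces $\omega_{ij}=0$ for all $j\in U\setminus\{i\}$. As $i$ was arbitrary, $\Omega_U$ is diagonal with positive diagonal, which contradicts $\Omega_Uz=0$. Every independent set in $\{1,\dots,p\}$ therefore has at most $(\abs V-r+1)+(p-\abs V)=m_0+1$ elements. Hence $s(\Omega)\geq T$.

For the example, divide the indices evenly into $m_0+1$ groups and assign to each group its own vertex of a regular simplex centred at $0$ in $\R^{m_0}$. Let $Z$ be the resulting $p\times m_0$ matrix. It has rank $m_0$, and the entries of $ZZ^\top$ are strictly positive within groups and strictly negative between them. Choose $X_0$ of rank $r$ with $X_0^\top Z=0$, and let $P_X$ be the orthogonal projection onto $\ker X^\top$. For all $X$ near $X_0$, the stress $P_XZZ^\top P_X$ has the same rank and signs as $ZZ^\top$. This neighbourhood has positive probability.
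\end{proof}

Propositions \ref{prop:mle}--\ref{prop:turan} give the first threshold.

\begin{mycor}\label{cor:as}
Let $S$ be a Gaussian sample covariance matrix with $2\leq r<p$. Under a one-sided penalty, $\hat\Theta_\Pen$ exists with probability 1 if $p\,c_D+Tc_+>m_0$, and fails to exist with positive probability if $p\,c_D+Tc_+<m_0$. The MLE over $\mathcal M_s$ exists with probability 1 if and only if $s<T$.
\end{mycor}

\section{Non-existence in high dimensions}\label{sec:upper}

In a typical sample we look for the simplex pattern among $O(r)$ selected variables, divided into about $L/\log L$ groups. The selection needs many $x_i$ with a large component in any given direction. The following lemma is a variant of the bound of \citet{gluskin} on the ball contained in a Gaussian polytope.

\begin{lemma}\label{lem:spread}
Let $\norm\Sigma\leq\Lambda$. There is an integer $C_0\geq e^4$, depending only on $\Lambda$, such that for any fixed set $I$ of $P\geq C_0r$ indices the following holds with probability at least $1-2e^{-r}$. The matrix $X_I$ of these rows has norm at most $2\sqrt{\Lambda P}$, and for every unit vector $y$ at least $\sqrt{Pr}$ indices $i\in I$ satisfy $x_i^\top y\geq\frac12\sqrt{\log(P/r)}$.
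\end{lemma}
\begin{proof}
With probability at least $1-e^{-r}$ we have $\norm{X_I}\leq\sqrt\Lambda(\sqrt P+\sqrt r+\sqrt{2r})\leq2\sqrt{\Lambda P}$. Put $\ell=\log(P/r)$, $\tau=\sqrt\ell/2$, $b^2=re^{3\ell/4}$ and
$$\Phi(y)=\Big(\sum_{i\in I}\min\{1,(x_i^\top y-\tau)_+\}^2\Big)^{1/2}.$$
For a fixed unit $y$, this is a $\sqrt\Lambda$-Lipschitz function of a standard Gaussian vector. When $C_0$ is large, $\Pr(N(0,1)\geq\tau+1)\geq e^{-\tau^2}$, so $\mathbb E\Phi(y)^2\geq b^2$ and $\mathbb E\Phi(y)\geq\sqrt{b^2-\Lambda}\geq3b/4$. Hence $\Pr(\Phi(y)\leq b/2)\leq e^{-b^2/(32\Lambda)}$.

Take a net of the sphere with mesh $b/(8\sqrt{\Lambda P})=e^{-\ell/8}/(8\sqrt\Lambda)$. The probability that $\Phi\leq b/2$ somewhere on the net is at most
$$\exp\Big\{r\Big(\log(24\sqrt\Lambda)+\frac\ell8-\frac{e^{3\ell/4}}{32\Lambda}\Big)\Big\}\leq e^{-r}$$
for large $C_0$. As $\Phi$ is $\norm{X_I}$-Lipschitz in $y$, outside these two exceptional events $\Phi\geq b/4$ on the whole sphere. The number of $i$ with $x_i^\top y\geq\tau$ is then at least $b^2/16$, which exceeds $re^{\ell/2}=\sqrt{Pr}$ for large $C_0$.
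\end{proof}

\begin{myprop}\label{prop:upper}
Let $p\leq e^r$ and let the true correlation matrix have eigenvalues at most $\Lambda$. There is $b_2=b_2(\Lambda)$ such that $\bar\sigma(S)\leq b_2\psi$ with probability at least $1-5e^{-r}$.
\end{myprop}
\begin{proof}
If $p/r$ is below a constant depending on $\Lambda$, the trivial bound $\bar\sigma(S)\leq p^2$ suffices. So let $p/r$ be large. Assume \eqref{eq:norms}, and the conclusion of Lemma \ref{lem:spread} both for $R=\{1,\dots,C_0r\}$ and for the set of all indices. For every unit $y$ we have $\sum_{i\in R}(x_i^\top y)_+\geq r$. Comparing support functions gives
\begin{equation}\label{eq:zono}
\Big\{\sum_{i\in R}g_ix_i:g\in[0,1]^R\Big\}\supseteq\{y:\norm y\leq r\}.
\end{equation}

\emph{Selecting the groups.} Let $K=\lceil L/\log L\rceil\leq r$ and $\gamma=1/(3K)$. Divide $R$ evenly into $K$ groups and set $\beta_i=1$ on $R$. We enlarge each group in turn by matching pursuit \citep{mz}. Let $y$ be the sum of $\beta_ix_i$ over the current group. While $\norm y>\gamma r$, add to the group an unused index $i$ with $-x_i^\top y\geq\frac12\sqrt L\norm y$, and set $\beta_i=-x_i^\top y/\norm{x_i}^2>0$.

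Each step multiplies $\norm y^2$ by at most $1-L/(32r)$. Initially $\norm y\leq\norm{X_R}\sqrt{\abs R}\leq2\sqrt\Lambda C_0r$, so a group needs at most
$$1+\frac{64r}{L}\log(6\sqrt\Lambda C_0K)$$
steps. Its size therefore stays below $C_1r/K$, with $C_1$ depending only on $\Lambda$. In total at most $C_1r<\sqrt{pr}$ indices are used, so Lemma \ref{lem:spread} always supplies the next one. Call the final groups $V_1,\dots,V_K$ and their union $V$, and put $\beta_i=0$ outside $V$.

\emph{A stress on $V$.} By \eqref{eq:zono}, there are $g^{(k)}\in[0,\gamma]^R$ with
$$\sum_{i\in V_k}\beta_ix_i+\sum_{i\in R}g^{(k)}_ix_i=0,\qquad k=1,\dots,K.$$
Let $Z$ be the $p\times K$ matrix with columns $\mathbf 1_{V_k}+g^{(k)}$, let $B=\mathrm{diag}(\beta)$ and let $\Pi=I_K-\mathbf 1\mathbf 1^\top/K$. Since $\beta=1$ on $R$, we have $X^\top BZ=0$. Thus $\Omega_0=BZ\Pi Z^\top B$ is PSD and $\Omega_0X=0$. For $i\in V_k$, row $i$ of $Z$ is $e_k+\xi_i$ with $\xi_i\in[0,\gamma]^K$. If $j\in V_{k'}$ with $k'\neq k$, then
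$$(e_k+\xi_i)^\top\Pi(e_{k'}+\xi_j)\leq-\frac1K+2\gamma+K\gamma^2=-\frac2{9K}.$$
All entries of $\Omega_0$ between different groups are therefore strictly negative.

\emph{Raising the rank.} For each $j\notin V$, \eqref{eq:zono} gives a vector $\alpha^{(j)}\geq0$ supported on $R$ such that $v_j=e_j-\alpha^{(j)}\in\ker X^\top$. Let $P_V$ be the orthogonal projection onto the vectors of $\ker X^\top$ supported on $V$, and put $\Omega_1=P_V+\sum_{j\notin V}v_jv_j^\top$. This is a stress of rank $(\abs V-r)+(p-\abs V)=m_0$, and it has no positive off-diagonal entry outside $V\times V$. For small $\delta>0$, the stress $\Omega_0+\delta\Omega_1$ has rank $m_0$ and positive pairs only within groups. There are at most $K(C_1r/K)^2\leq C_1^2\psi$ of these.
\end{proof}

\section{Existence in high dimensions}\label{sec:lower}

We now show that no stress, of any rank, improves on this example by more than a constant factor. From a stress with few positive entries we extract many well conditioned null vectors of $X^\top$ that have short approximate descriptions. A union bound then shows that such vectors are unlikely to exist. The difficulty is that the entries of the stress may vary over many orders of magnitude, as the weights $\beta_i$ do above.

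From now on, positive entries are counted over the whole matrix, including the diagonal.

\begin{lemma}\label{lem:support}
If $S$ is in general position, some stress has at most $6\sigma(S)$ positive entries.
\end{lemma}
\begin{proof}
Among stresses with $s(\Omega)=\sigma(S)$, take one with smallest support. Call an index of the support isolated if it lies in no positive pair. If $\Omega=zz^\top$, any two isolated coordinates of $z$ have opposite signs, so there are at most two. If $\Omega$ has rank at least 2, there are none. Indeed, if $i$ were isolated, with column $\omega_i$, then $\Omega-\omega_i\omega_i^\top/\omega_{ii}$ would be a stress with smaller support and no new positive entry. The support thus has at most $2\sigma(S)+2$ elements, and there are at most $4\sigma(S)+2$ positive entries. Finally, $\sigma(S)\geq T\geq1$.
\end{proof}

The next lemma uses positive semidefiniteness to control the negative entries. Part (i) builds on an observation of \citet[Lemma 9]{soloff} for matrices with no positive off-diagonal entries.

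\begin{lemma}\label{lem:sign}
Let $\Omega$ be PSD.

(i) If $\Omega$ has at most $N$ positive entries and $D_1,D_2$ are non-negative diagonal matrices, then
$$\norm{D_1\Omega D_2}_1\leq3\big(N\norm{D_1\Omega D_1}_F\norm{D_2\Omega D_2}_F\big)^{1/2}.$$

(ii) If every row has norm at most $\rho$ and at most $d$ positive entries, then $\norm\Omega\leq2\sqrt d\,\rho$.
\end{lemma}
\begin{proof}
(i) Put $f_k=\norm{D_k\Omega D_k}_F$. Cauchy--Schwarz for the matrices $\Omega^{1/2}D_k^2\Omega^{1/2}$ gives $\norm{D_1\Omega D_2}_F^2\leq f_1f_2$. The positive entries of $D_1\Omega D_2$ therefore sum to at most $\sqrt{Nf_1f_2}$. Likewise $\mathbf 1^\top D_k\Omega D_k\mathbf 1\leq\sqrt Nf_k$, so $\abs{\mathbf 1^\top D_1\Omega D_2\mathbf 1}\leq\sqrt{Nf_1f_2}$. The $l_1$ norm is twice the sum of the positive entries minus the sum of all entries.

(ii) Write $\Omega=\Omega^+-\Omega^-$ in entrywise positive and negative parts. The row sums of $\Omega^+$ are at most $\sqrt d\rho$, so $\norm{\Omega^+}\leq\sqrt d\rho$. Since $\Omega^-$ has non-negative entries and $\Omega^-\preceq\Omega^+$, we have $\norm{\Omega^-}=\lambda_{\max}(\Omega^-)\leq\norm{\Omega^+}$.
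\end{proof}

We also need the restricted invertibility theorem of \citet{bt}, in the form given by \citet{ss}. If all rows of a matrix $Q$ have norm $\rho>0$, then some set of at least $\lfloor\norm Q_F^2/(4\norm Q^2)\rfloor$ of its rows has a Gram matrix with all eigenvalues at least $\rho^2/4$.

Let $r<N\leq2^{-13}r^2$ and $u_0=\lfloor r/4\rfloor\geq r/8$. Let $\mathcal D$ be the set of numbers $u_0,2u_0,4u_0,\dots$ that are less than $N$. To each scale $u\in\mathcal D$ attach
\begin{gather*}
t=\frac u{u_0},\qquad d=\frac{2N}u,\qquad \phi=\max\Big\{\frac{u_0}u,\frac uN\Big\},\qquad\zeta=L^{-\phi/8},\\
J=\Big\lfloor\min\Big\{\frac{u^2}{128N},\frac r8\Big\}\Big\rfloor\geq1.
\end{gather*}
The values of $\phi$ over $\mathcal D$ sum to at most 4, so the product of the values of $\zeta$ is at least $L^{-1/2}$.

\begin{lemma}\label{lem:extract}
Let $S$ be in general position and have a stress with at most $N$ positive entries. Then there are $u\in\mathcal D$, sets $H,A$ with $\abs H\leq u_0$ and $\abs A\leq2u$, and a $J\times p$ matrix $W$ with $WX=0$ and $WW^\top\succeq I$, such that every row $w$ of $W$ satisfies
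\begin{equation}\label{eq:rows}
\norm{w_{A\setminus H}}_1^2\leq144^2\,d\zeta\sqrt{tL},\qquad\norm{w_{(A\cup H)^c}}_1^2\leq144^2\,d\zeta.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Choosing the scale.} Let $\Omega$ be the stress and define $a(u)=\min_{\abs U\leq u}\norm{\Omega_{U^c}}_F$. The support has more than $r$ and at most $N$ elements, so $a(u_0)>0$ and $a(u)=0$ for $u\geq N$. Hence there is a smallest $u\in\mathcal D$ with
\begin{equation}\label{eq:forward}
a(2u)\leq\zeta\,a(u)/\sqrt2.
\end{equation}
Write $a=a(u)$. Multiplying the reverse inequalities at all earlier scales gives
\begin{equation}\label{eq:back}
a(u_0)\leq\sqrt{tL}\,\zeta a.
\end{equation}
In particular $a>0$. Let $H$ attain $a(u_0)$, let $A$ attain $a(2u)$, and put $\rho=a/(3\sqrt u)$.

\emph{Balancing the rows.} Let $U_0$ be the set of rows with more than $d$ positive entries, so $\abs{U_0}\leq u/2$. Consider $D=\mathrm{diag}(h)$ with $h_i=0$ on $U_0$ and $0<h_i\leq1$ elsewhere, and put $Q=D\Omega D$. Choose $h$ to maximise
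$$4\rho^2\sum_{i\notin U_0}\log h_i-\norm Q_F^2.$$
The maximum is attained because this tends to $-\infty$ when any $h_i\to0$. The derivative with respect to $\log h_i$ is $4\rho^2-4\sum_jq_{ij}^2$. Thus every row of $Q$ has norm at most $\rho$, with equality on $U_1=\{i:0<h_i<1\}$. Since $\abs{q_{ij}}\leq\abs{\omega_{ij}}$,
$$\norm Q_F^2\leq\norm{\Omega_{A^c}}_F^2+2\abs A\rho^2\leq\frac{a^2}2+\frac{4a^2}9<a^2.$$
But $Q$ and $\Omega$ have the same principal submatrix on $(U_0\cup U_1)^c$. By the definition of $a$, this forces $\abs{U_0\cup U_1}>u$, and so $\abs{U_1}>u/2$.

\emph{Selecting the rows.} Apply Lemma \ref{lem:sign}(i) with $D_1=D$ and with $D_2$ the indicator of $H^c$ or of $A^c$. By \eqref{eq:back} and \eqref{eq:forward}, the columns of $D\Omega$ in these sets have total $l_1$ norm at most $3a\sqrt{N\zeta}\,(tL)^{1/4}$ and $3a\sqrt{N\zeta}$ respectively. In each case, at most $u/8$ rows contribute more than $8/u$ times the bound. As $24a\sqrt N/u\leq72\rho\sqrt d$, more than $u/4$ rows $w$ of $D\Omega$ with index in $U_1$ satisfy
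$$\norm{w_{H^c}}_1\leq72\rho\sqrt{d\zeta}\,(tL)^{1/4},\qquad\norm{w_{A^c}}_1\leq72\rho\sqrt{d\zeta}.$$
The corresponding rows of $Q$ have norm $\rho$, and $\norm Q^2\leq4d\rho^2$ by Lemma \ref{lem:sign}(ii). Since $J\leq u/(64d)$, restricted invertibility selects $J$ of them with Gram matrix at least $\rho^2I/4$. Let $W_0$ consist of the same rows of $D\Omega$. Then $W_0X=0$ and $W_0W_0^\top\succeq W_0D^2W_0^\top\succeq\rho^2I/4$. Take $W=2W_0/\rho$.
\end{proof}

Nothing is claimed about the entries of $W$ on $H$. They are handled by the next lemma, which is uniform over a subspace. Bounds of this kind go back to \citet{szarek}, and the proof iterates an estimate of \citet{cd}.

\begin{lemma}\label{lem:small}
Let $\Sigma\succeq I/\Lambda$ and let $E\subseteq\R^p$ be a fixed subspace of dimension at most $r/2$. The probability that $\norm{X^\top w}\leq\delta\sqrt r\norm w$ on some $k$-dimensional subspace of $E$ is at most $(6\sqrt\Lambda\,\delta)^{rk/2}$.
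\end{lemma}
\begin{proof}
We may assume $6\sqrt\Lambda\delta\leq1$ and $k\leq\dim E$. Put $x=\Lambda\delta^2r$. Let $F(m,f,k)$ be the probability that an $m\times m$ standard Wishart matrix with $f$ degrees of freedom has at least $k$ eigenvalues in $[0,x]$. By choosing a basis of $E$ that is orthonormal for the inner product defined by $\Sigma$, the probability in the statement is at most $F(\dim E,r,k)$.

With $\nu=f-m+1$, the eigenvalues $\mu_1<\dots<\mu_m$ have density \citep{muirhead}
$$K_{m,f}\prod_i\mu_i^{\nu/2-1}e^{-\mu_i/2}\prod_{i<j}(\mu_j-\mu_i),\qquad
K_{m,f}^{-1}=\frac{2^{fm/2}}{\pi^{m/2}}\prod_{i=1}^m\Gamma\Big(\frac{f-i+1}2\Big)\Gamma\Big(\frac i2\Big).$$
Bound $\mu_j-\mu_1$ by $\mu_j$ and $e^{-\mu_1/2}$ by 1, and integrate $\mu_1$ over $[0,x]$. This gives
$$F(m,f,k)\leq\frac{K_{m,f}}{K_{m-1,f+1}}\,\frac{2x^{\nu/2}}{\nu}\,F(m-1,f+1,k-1),$$
where $K_{0,f}=1$ and $F(m,f,0)=1$. The duplication formula and $\Gamma(\alpha+\beta)\leq(\alpha+\beta)^\beta\Gamma(\alpha)$ show that the multiplier is
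$$\frac{(2x)^{\nu/2}\,\Gamma((f+1)/2)}{\nu!\,\Gamma(m/2)}\leq\frac{((f+1)x)^{\nu/2}}{\nu!}\leq\Big(\frac{e\sqrt\Lambda\,\delta(f+1)}{\nu}\Big)^{\nu}.$$
When $m\leq r/2$ and $f\geq r$ we have $\nu\geq(f+1)/2$, so this is at most $(6\sqrt\Lambda\delta)^{r/2}$. Iterate $k$ times.
\end{proof}

\begin{myprop}\label{prop:lower}
Let $p\leq e^r$ and let the true correlation matrix have eigenvalues at least $1/\Lambda$. There is $b_1=b_1(\Lambda)>0$ such that $\sigma(S)\geq b_1\psi$ with probability at least $1-2e^{-r}$.
\end{myprop}
\begin{proof}
Set
$$M=(12\cdot864)^2e^{40}\Lambda,\qquad\epsilon=\frac{2^{-17}}{M+7},\qquad N=\epsilon\psi\leq2^{-13}r^2.$$
By Lemma \ref{lem:support}, we can take $b_1=\epsilon/6$ once we exclude stresses with at most $N$ positive entries. There are none if $N\leq r$, so let $N>r$. Suppose that such a stress exists and that \eqref{eq:norms} holds. Take $u,H,A,W$ from Lemma \ref{lem:extract}.

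\emph{Approximating the rows.} We use Maurey's empirical method \citep{pisier}. A vector $v$ with $\norm v_1=\alpha>0$ is the mean of the random vector equal to $\alpha\,\mathrm{sign}(v_i)e_i$ with probability $\abs{v_i}/\alpha$. The average $v'$ of $k$ independent copies is a multiple of an integer vector of $l_1$ norm at most $k$, supported within the support of $v$. Moreover
$$\mathbb E\norm{v'-v}^2\leq\alpha^2/k,\qquad\mathbb E\norm{X^\top(v'-v)}^2\leq8r\alpha^2/k.$$
Apply this independently to the two parts of each row in \eqref{eq:rows}, with $k_1=\lceil Md\sqrt{tL}\rceil$ and $k_2=\lceil Md\rceil$ copies respectively, and leave the coordinates in $H$ unchanged. With $\eta=864\sqrt{\zeta/M}\leq1/2$, some outcome $W'$ satisfies
$$\norm{W'-W}_F^2+\norm{W'X}_F^2/r\leq18\cdot144^2J\zeta/M=\eta^2J/2.$$
The left side is the trace of the quadratic form $z\mapsto\norm{(W'-W)^\top z}^2+\norm{X^\top W'^\top z}^2/r$ on $\R^J$. This form is therefore at most $\eta^2\norm z^2$ on a subspace of dimension at least $J/2$. For $z$ in that subspace, $w=W'^\top z$ satisfies $\norm w\geq\norm z/2$ and
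\begin{equation}\label{eq:almost}
\norm{X^\top w}\leq2\eta\sqrt r\norm w.
\end{equation}
These $w$ lie in the space $E$ spanned by the $e_i$, $i\in H$, and the $2J$ integer vectors. Its dimension is at most $u_0+2J\leq r/2$. For a fixed such $E$, Lemma \ref{lem:small} bounds the probability that \eqref{eq:almost} holds on a subspace of dimension at least $J/2$ by
\begin{equation}\label{eq:prob}
(12\sqrt\Lambda\,\eta)^{rJ/4}=e^{-5rJ}\zeta^{rJ/8}.
\end{equation}

\emph{Counting the spaces.} Fix $u$. For $0<z<1$, there are at most $z^{-b}(1+z)^p$ index sets of size at most $b$. Taking $z=u_0/p$ and using $p/u_0\leq8p/r\leq e^{2L}$, there are at most $e^{7uL}$ pairs $(H,A)$. Similarly, for $m\geq r/4$ and $z=r/(8m)$, the number of vectors in $\mathbb Z^m$ with $l_1$ norm at most $k$ is at most
$$z^{-k}\Big(\frac{1+z}{1-z}\Big)^m\leq(8m/r)^ke^r.$$
We use this with $(m,k)=(2u,k_1)$ and with $(m,k)=(p,k_2)$. The logarithm of the number of possible $E$ is then at most
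\begin{equation}\label{eq:count}
7uL+2Jk_2L+Jk_1\log(4t)+2rJ.
\end{equation}
Since $k_2\leq2Md$ and $Jd\leq u/64$, the first two terms sum to at most $(M+7)uL$. The definition of $J$ gives
$$\frac uJ\leq2\max\Big\{\frac{128N}u,\frac{8u}r\Big\}\leq\frac{2^{11}N\phi}r,$$
and hence
$$(M+7)uL\leq2^{11}(M+7)\epsilon\,rJ\phi\log L=\frac{rJ}8\log\frac1\zeta.$$
For the third term, $\log y\leq\sqrt y$ gives
$$k_1\log(4t)\leq2Md\sqrt{tL}\,\log(4t)\leq32M\epsilon r\,\frac{\log L}{\sqrt L}\,\frac{\log(4t)}{\sqrt t}\leq64M\epsilon r\leq r.$$
By \eqref{eq:count}, there are at most $e^{3rJ}\zeta^{-rJ/8}$ spaces $E$, and this collection does not depend on $X$. By \eqref{eq:prob}, the scale $u$ contributes probability at most $e^{-2rJ}\leq e^{-2r}$. There are at most $r$ scales. Including the failure of \eqref{eq:norms}, the total is at most $re^{-2r}+e^{-r}\leq2e^{-r}$.
\end{proof}

Combining Propositions \ref{prop:mle}, \ref{prop:pen}, \ref{prop:upper} and \ref{prop:lower} gives the main result.

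\begin{mycor}\label{cor:main}
Let $S$ be a Gaussian sample covariance matrix with $2\leq r<p\leq e^r$, and let the true correlation matrix have eigenvalues in $[1/\Lambda,\Lambda]$. There are $b_1,b_2>0$, depending only on $\Lambda$, such that with probability at least $1-7e^{-r}$,
$$b_1\,r^2\,\frac{\log L}L\leq\sigma(S)\leq\bar\sigma(S)\leq b_2\,r^2\,\frac{\log L}L.$$
On this event, for all one-sided penalties simultaneously, $\hat\Theta_\Pen$ exists if $p\,c_D+b_1\psi c_+>m_0$ and does not exist if $p\,c_D+b_2\psi c_+<m_0$. On the same event, the MLE over $\mathcal M_s$ exists if $s<b_1\psi$ and does not exist if $s\geq b_2\psi$.
\end{mycor}

\section{Generalisations}\label{sec:gen}

\subsection{Larger penalties}

The existence proof in Proposition \ref{prop:pen} shows that the superlevel sets of $l_\Pen$ are compact. Each existence statement therefore also holds for any continuous penalty on $\Theta$ that is at least as large as one satisfying its condition. This includes unequal penalties and penalties that grow in both directions. We claim sharpness only for one-sided penalties.

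\subsection{Penalising negative entries}

Exchanging the two directions changes the answer completely. Suppose that $c_D=c_+=0$, that the correlation matrix has eigenvalues at most $\Lambda$, and that $p\geq C_0r$. With probability at least $1-2e^{-r}$, \eqref{eq:zono} holds. Then $-x_1$ is a non-negative combination of the $x_i$, so $\ker X^\top$ contains a non-zero $v\geq0$. The matrix $I+tvv^\top$ has no negative entry, and
$$l_\Pen(I+tvv^\top\mid S)=(1+o(1))\log t\to\infty.$$
On this event no penalty on the negative entries, however large, gives existence.

\end{document}
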